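# A SHORT PROOF OF THE LIPSCHITZ CONTINUITY OF SOLUTIONS OF LINEAR INEQUALITIES AND PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Mangasarian and Shiau that the solution set of a linear program is Lipschitz continuous over the right-hand sides for which it is nonempty. Their constant, which does not involve the objective function, is obtained for arbitrary norms. The proof adds a small vector to a solution of one program and subtracts the same vector from a solution of the other. It needs no optimality conditions, dual program or theory of basic solutions, and the only theorem it quotes is the separation of two convex sets. Their bounds for solvable linear inequalities, and for linear complementarity problems uniquely solvable along a segment, follow from the same lemma.

**Key words.** linear programming, linear inequalities, Lipschitz continuity, exchange argument, Helly's theorem

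**AMS subject classifications.** 90C05, 90C31, 15A39, 52A35

## 1. Introduction

The aim of this note is a simple and self-contained proof of the main theorem of Mangasarian and Shiau [8, Thm. 2.4]. Informally, if a linear program is solvable for two right-hand sides $r^1$ and $r^2$, then each solution $x^1$ for the first can be matched with a solution $x^2$ for the second so that

$$\|x^1-x^2\|\le \nu\,\|r^1-r^2\|, \tag{1.1}$$

where $\nu$ is an explicit constant determined by the constraint matrix and the norms.

The shortest earlier proof of such a bound known to us is that of Cook, Gerards, Schrijver and Tardos [3, Thm. 5], [13, Thm. 10.5], for the $\infty$-norm. Like the proof in [8], it first derives a bound of Hoffman's type [6] for feasible points, from duality and Carathéodory's theorem. It then uses optimal multipliers to find an auxiliary system whose solutions are optimal. Other proofs split the graph of the solution map into polyhedral pieces and follow a segment through them [2], or use conformal circuit decompositions and a different constant [4], [5]. Simply appending the objective to the constraints does not prove the theorem, since the resulting constant depends on the objective. Sharp constants were obtained by Li [7] and, for a fixed objective, by Camacho, Cánovas, Gfrerer and Parra [2]. Our contribution is the proof, and we claim no new constant.

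The argument runs as follows. Let $y$ be any solution for $r^2$, and look for a vector $h$ such that

$$x^1+h \text{ is feasible for } r^2,\qquad y-h \text{ is feasible for } r^1. \tag{1.2}$$

The move leaves the sum of the two objective values unchanged, and neither value can improve. Both new points are therefore optimal. Moreover (1.2) is solvable, because $h=y-x^1$ just swaps the two points. So only the size of $h$ is in question, and Lemma 2.1 supplies a small $h$. Theorem 2.2 for linear inequalities and Theorem 2.3 for linear programs each follow from this lemma in a few lines. They contain Theorems 2.2 and 2.4 of [8], with the same constants and without the hypothesis in the latter that the norm is monotonic. For completeness, §3 deduces the bound of [8] for complementarity problems that are uniquely solvable along a segment.

Two devices are borrowed. Adding a vector to one optimum and subtracting it from another is how Cook et al. [3, Thm. 1] compare a linear program with the integer program having the same right-hand side. The first half of the proof of Lemma 2.1 is an adaptation of Radon's proof of Helly's theorem [11]. As a statement, that lemma is a variant of Hoffman's theorem, and the role of linearly independent rows in such bounds is well known [1], [8], [10]. We prove it in full.

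Our notation is close to that of [8]. The scalar product of $x$ and $y$ is $xy$. The $i$th row of a matrix $G$ is $G_i$, the rows indexed by a set $B$ form $G_B$, and $wG:=\sum_i w_iG_i$. Throughout, $\|\cdot\|_\alpha$ is any norm on the variables and $\|\cdot\|_\beta$ is any norm on the right-hand sides. Their dual norms are $\|\cdot\|_{\alpha^*}$ and $\|\cdot\|_{\beta^*}$. We use the separation theorem in the following form [12, Cor. 11.4.2]: if $X$ and $Y$ are disjoint nonempty closed convex sets in a finite-dimensional space and $Y$ is bounded, then some $w$ satisfies $wx<wy$ for all $x\in X$ and $y\in Y$.

## 2. Linear inequalities and programs

Let $A\in R^{m\times n}$ and $C\in R^{k\times n}$, and consider the constraints

$$Ax\le b,\qquad Cx=d. \tag{2.1}$$

Put $G:=\binom{A}{C}$ and $r:=(b,d)$. Let $W$ be the set of $w\in R^{m+k}$ such that $\|wG\|_{\alpha^*}=1$ and the rows $G_i$ with $w_i\ne0$ are linearly independent. Define

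$$\nu:=\sup\{\|w\|_{\beta^*}\mid w\in W\},\qquad \mu:=\sup\{\|w\|_{\beta^*}\mid w\in W,\ w_1,\dots,w_m\ge0\}, \tag{2.2}$$

with $\sup\emptyset:=0$. For $\alpha=\infty$ these are the constants $\nu_\beta(A;C)$ and $\mu_\beta(A;C)$ of [8, (2.20) and (2.5)]. Both are finite. Indeed, $w_B\mapsto\|w_BG_B\|_{\alpha^*}$ is a norm whenever $G_B$ has independent rows, so $W$ is a finite union of unit spheres.

We start with the lemma on which both theorems rest. An interval may be unbounded or a single point.

**LEMMA 2.1** (Small solutions). *Let $\delta\in R^{m+k}$, and for each $i$ let $T_i$ be a closed interval containing $\delta_i$. If the conditions*

$$G_ih\in T_i,\qquad i=1,\dots,m+k, \tag{2.3}$$

*have a solution, then they have one with $\|h\|_\alpha\le\nu\|\delta\|_\beta$. If $T_1,\dots,T_m$ are unbounded below, then $\nu$ may be replaced by $\mu$.*

*Proof.* Let $z$ solve (2.3), let $\rho$ be the asserted bound, and let $K:=\{h\mid\|h\|_\alpha\le\rho\}$. Suppose that $K$ contains no solution. Choose a minimal set $B$ of conditions that no point of $K$ satisfies simultaneously.

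We first show that $G_B$ has independent rows. By minimality, for each $i\in B$ some $h^i\in K$ satisfies all the conditions in $B\setminus\{i\}$. If $\operatorname{rank}G_B<|B|$, then the $|B|$ vectors $G_B(h^i-z)$ are dependent, say

$$\sum_{i\in B}\lambda_i\,G_B(h^i-z)=0,\qquad \lambda\neq0.$$

Choose the sign of $\lambda$ so that $\sum_i\lambda_i\ge0$, and scale it so that its positive entries sum to $1$. Then

$$h:=\sum_{\lambda_i>0}\lambda_ih^i\qquad\text{and}\qquad h':=\sum_{\lambda_i<0}|\lambda_i|\,h^i+\Big(\sum_{i\in B}\lambda_i\Big)z$$

are convex combinations, with $h\in K$ and $G_Bh=G_Bh'$. For each $j\in B$, at least one of the two combinations omits $h^j$, and so involves only points satisfying condition $j$. Hence $G_jh=G_jh'\in T_j$ for every $j\in B$, contrary to the choice of $B$. The rows are therefore independent.

Now separate the box $T_B:=\prod_{i\in B}T_i$ from the compact convex set $G_BK$, which it does not meet. This gives $w_B\ne0$ with $w_Bt<w_BG_Bh$ for all $t\in T_B$ and $h\in K$. By independence we may scale so that $\|w_BG_B\|_{\alpha^*}=1$, and padding $w_B$ with zeros then gives $w\in W$. Minimizing over $h\in K$ yields

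$$w_Bt<-\rho\qquad\text{for all } t\in T_B.$$

This forces $w_i\ge0$ whenever $T_i$ is unbounded below. Taking $t=\delta_B$ and using (2.2), we obtain in either case of the lemma the contradiction

$$\rho<-w\delta\le\|w\|_{\beta^*}\|\delta\|_\beta\le\rho. \qquad\square$$

Half-lines give the result for feasible points.

**THEOREM 2.2** (Feasible points of linear inequalities [8, Thm. 2.2]). *Let (2.1) be solvable for both $r^1=(b^1,d^1)$ and $r^2=(b^2,d^2)$. For each $x^1$ feasible for $r^1$ there is an $x^2$ feasible for $r^2$ such that*

$$\|x^1-x^2\|_\alpha\le\mu\,\|r^1-r^2\|_\beta. \tag{2.4}$$

*In particular, (2.4) holds when $x^2$ is a feasible point for $r^2$ nearest to $x^1$.*

*Proof.* The point $x^1+h$ is feasible for $r^2$ exactly when $Ah\le b^2-Ax^1$ and $Ch=d^2-d^1$. This system is solvable, and $b^2-b^1\le b^2-Ax^1$. Apply the second statement of Lemma 2.1 with $\delta=r^2-r^1$. $\square$

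Bounded intervals give the main result, which concerns the linear program

$$\max_x\ px\quad\text{s.t.}\quad Ax\le b,\quad Cx=d. \tag{2.5}$$

**THEOREM 2.3** (Solutions of linear programs [8, Thm. 2.4]). *Suppose that the sets $S^1$ and $S^2$ of optimal solutions of (2.5) for $r^1=(b^1,d^1)$ and $r^2=(b^2,d^2)$ are nonempty. Then for each $x^1\in S^1$ some $x^2\in S^2$ satisfies*

$$\|x^1-x^2\|_\alpha\le\nu\,\|r^1-r^2\|_\beta. \tag{2.6}$$

*Proof.* Fix $y\in S^2$. The requirement that $x^1+h$ be feasible for $r^2$ and $y-h$ be feasible for $r^1$ reads

$$Ay-b^1\le Ah\le b^2-Ax^1,\qquad Ch=d^2-d^1. \tag{2.7}$$

It is met by $h=y-x^1$. Since $Ay\le b^2$ and $Ax^1\le b^1$, we also have

$$Ay-b^1\le b^2-b^1\le b^2-Ax^1.$$

So Lemma 2.1, with $\delta=r^2-r^1$, gives a solution $h$ of (2.7) with $\|h\|_\alpha\le\nu\|r^1-r^2\|_\beta$. Optimality of $x^1$ gives $p(y-h)\le px^1$, that is, $py\le p(x^1+h)$. Hence $x^2:=x^1+h$ belongs to $S^2$. $\square$

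*Remark* 2.4. Lemma 2.1 and the paragraph just given are the whole proof of Theorem 2.3. By comparison, the proof in [8] uses:

1. the theorem on basic solutions;
2. the Karush–Kuhn–Tucker conditions of a nearest-point program;
3. an auxiliary system built from the constraints active at two solutions;
4. a second nearest-point problem, from which inactive constraints are deleted so that no row is counted twice;
5. monotonicity of the norm, to undo changes of sign;
6. the Karush–Kuhn–Tucker conditions of (2.5), to verify optimality.

The proof in [3] has counterparts of items 1, 2, 3 and 6. Here the two halves of the lemma's proof take the place of items 1 and 2, and the exchange (1.2) removes the need for the rest. No constraint is classified as active or inactive, each row occurs once and with its own sign, and the objective enters through a single inequality.

## 3. Linear complementarity problems

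The deduction in this section is that of [8, §3] in condensed form. For $M\in R^{n\times n}$ and $q\in R^n$, the problem $(M,q)$ asks for $x\ge0$ with $Mx+q\ge0$ and $x(Mx+q)=0$. A point $x$ solves it exactly when, for some $J\subset\{1,\dots,n\}$ with complement $\bar J$,

$$-M_Jx\le q_J,\qquad -x_{\bar J}\le0,\qquad x_J=0,\qquad M_{\bar J}x=-q_{\bar J}. \tag{3.1}$$

Given a norm $\|\cdot\|_\beta$ on $R^n$, measure the right-hand side of (3.1) in a norm on $R^{2n}$ for which $\|(q_J,0,0,-q_{\bar J})\|=\|q\|_\beta$ for all $q$. This convention is implicit in [8], and it holds when the same $\ell_p$-norm is used in both spaces. Let $\sigma$ be the largest of the constants $\mu$ of the $2^n$ systems (3.1). For $\alpha=\infty$ this is $\sigma_\beta(M)$ of [8, (3.3)].

**THEOREM 3.1** (Uniquely solvable complementarity problems [8, Thm. 3.2]). *Let $q(t):=(1-t)q^1+tq^2$, and suppose that $(M,q(t))$ has exactly one solution $x(t)$ for each $t\in[0,1]$. Then, with the norms chosen as above,*

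$$\|x(0)-x(1)\|_\alpha\le\sigma\,\|q^1-q^2\|_\beta.$$

*Proof.* Let $D_J$ be the set of $t\in[0,1]$ for which (3.1) is solvable with $q=q(t)$. It is a projection of a polyhedron, hence a closed interval or empty, and these sets cover $[0,1]$. For $s,t\in D_J$, uniqueness and Theorem 2.2 give

$$\|x(s)-x(t)\|_\alpha\le\sigma\,|s-t|\,\|q^1-q^2\|_\beta. \tag{3.2}$$

The endpoints of the sets $D_J$ cut $[0,1]$ into finitely many closed subintervals, and each of these lies in any $D_J$ that contains its midpoint. Summing (3.2) over the subintervals proves the claim. $\square$

If all principal minors of $M$ are positive, then $(M,q)$ has exactly one solution for every $q$ [9]. Theorem 3.1 then applies to all $q^1$ and $q^2$, which is [8, Thm. 3.3].
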